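# Optimality of the $n^{2/3}$ Rate and the Limits of Biased Variance Reduction for Stochastic Composite Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonconvex minimization, biased estimators such as SARAH lower the finite-sum oracle complexity from $n^{2/3}\epsilon^{-2}$ to $\sqrt n\,\epsilon^{-2}$. We determine when this gain survives for inclusions, which have no objective function. We assume that the proximal-point iteration has a smooth Lyapunov function, unknown to the algorithm. This covers weak-Minty inclusions with $L\rho\le1/32$, star-cocoercive equations, and composite nonconvex minimization.

First, we show that the optimal complexity of this class is $\Theta(n+n^{2/3}\epsilon^{-2})$. It is attained by forward-reflected-backward splitting (FRBS) with the unbiased SVRG estimator. The lower bound holds for all randomized algorithms, already for star-cocoercive equations with a convex solution set and individually Lipschitz components. Second, if $\chi$ measures how far the operator is from the gradient of its Lyapunov function, the optimal complexities are $\Theta(n+\min\{\sqrt{\chi n},n^{2/3}\}\epsilon^{-2})$ for finite sums and $\Theta(\min\{\chi\epsilon^{-3},\epsilon^{-4}\})$ for expectations. Finally, we show that the $n^{3/4}\epsilon^{-2}$ bound of Tran-Dinh and Nguyen-Trung for FRBS with SARAH is tight under their own assumptions, contrary to their conjecture.

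## 1 Introduction

**(a) Problem statement and assumptions.** We study the composite inclusion
$$\text{find } x^\star\in\mathbb R^p \text{ with } 0\in\Phi x^\star:=Gx^\star+Tx^\star, \tag{CI}$$
where $G$ is single-valued and $T$ may be multivalued. There are two ways of accessing $G$.

- **(F)** $G=\frac1n\sum_{i=1}^nG_i$, and an oracle call returns one value $G_ix$.
- **(E)** $Gx=\mathbb E_\xi[\mathbf G(x,\xi)]$. Samples are drawn independently and may be reused, and a call returns one value $\mathbf G(x,\xi)$.

In (F) we write $\mathbf G(x,i):=G_ix$ with $i$ uniform. A starting pair $(x^0,v^0)\in\operatorname{gra}T$ is given, and $w^0:=Gx^0+v^0$.

**Assumption 1.1.** Let $L,R>0$, $\chi\in[1,\infty]$, and $\eta:=1/(8L)$.

- (a) The resolvent $J_{\eta T}:=(\mathbb I+\eta T)^{-1}$ has full domain, and a measurable selection of it is available.
- (b) (**Bounded variance**) In (E), $\mathbb E\|\mathbf G(x,\xi)-Gx\|^2\le\sigma^2$ for all $x$.
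- (c) (**Lipschitz continuity**) $\mathbb E\|\mathbf G(x,\xi)-\mathbf G(y,\xi)\|^2\le L^2\|x-y\|^2$ for all $x,y$.
- (d) (**Lyapunov function**) Some $V:\mathbb R^p\to[0,\infty)$ with a $1$-Lipschitz gradient satisfies $V(x^0+\eta w^0)\le R^2$ and
$$V(x+\eta w)-V(x)\ge\tfrac14\max\big\{\eta^2\|w\|^2,\ \chi^{-1}\|\nabla V(x+\eta w)\|^2\big\}\quad\forall(x,w)\in\operatorname{gra}\Phi. \tag{1.1}$$

Since $x\in J_{\eta\Phi}(x+\eta w)$, condition (1.1) says that an exact proximal-point step decreases $V$. The algorithm has no access to $V$. The second term in the maximum is absent when $\chi=\infty$.

Proposition 2.1 shows that (d) holds in each of the following cases, where $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$.

- **(M) Weak-Minty set.** For a nonempty closed convex $\mathcal X\subseteq\operatorname{zer}\Phi$ and some $\rho\le1/(32L)$, we have $\langle w,x-\Pi_{\mathcal X}(x+\eta w)\rangle\ge-\rho\|w\|^2$ on $\operatorname{gra}\Phi$. When $\mathcal X$ is a point, this is the weak-Minty condition of [9, 21, 22].
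- **(S) Star-cocoercivity** in the sense of [5]. Here $T=0$, the set $\mathcal X=\operatorname{zer}G$ is nonempty and convex, and $\|Gx\|^2\le L\langle Gx,x-\Pi_{\mathcal X}x\rangle$.
- **(O) Minimization.** Here $G=\nabla f$ and $T=\partial g$, with $g$ proper, closed and convex, and $f+g$ bounded below.
- **(P) Pseudogradient fields** (cf. [19]). Here $T=0$, and some $L$-smooth $f$ that is bounded below satisfies $\langle\nabla f(x),Gx\rangle\ge\max\{\|Gx\|^2,\chi^{-1}\|\nabla f(x)\|^2\}$.

Case (P) holds whenever $\nabla f(x)=B(x)Gx$ with symmetric $\mathbb I\preceq B(x)\preceq\chi\mathbb I$, as in the analysis of incremental EM methods [12]. Thus $\chi$ plays the role of the condition number of an unknown preconditioner.

An *$\epsilon$-solution* is a random pair $(\bar x,\bar v)\in\operatorname{gra}T$ with $\mathbb E\|G\bar x+\bar v\|^2\le\epsilon^2$. The complexity of an algorithm is its expected number of oracle calls, in the worst case over instances of all dimensions. We write
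$$N_\epsilon:=L^2R^2/\epsilon^2 .$$

**(b) Motivation and goals.** For (O), the unbiased SVRG estimator gives $\mathcal O(n+n^{2/3}N_\epsilon)$ [3, 20], and biased recursive estimators give $\mathcal O(n+\sqrt nN_\epsilon)$ [11, 15, 17]. The exponent $2/3$ is therefore usually attributed to the estimator.

For weak-Minty inclusions, Tran-Dinh and Nguyen-Trung [22] found the opposite ordering. Their FRBS method needs $n^{2/3}N_\epsilon$ calls with SVRG, while their bound with SARAH is $n^{3/4}N_\epsilon$. They name the missing objective function as the main obstacle, conjecture that the exponent $3/4$ comes from their analysis, and ask whether bias can help. Our goals are to measure what the missing objective costs any algorithm, and to decide that conjecture.

**(c) Challenges.** The standard lower bounds hide each link of a chain among the components. The link is switched on over the same length scale on which it is traversed, and this balance produces the factor $\sqrt n$ at best. To exceed it, we alternate links of two very different lengths. Both kinds must cost the same amount of $V$, although $V$ is half the squared distance to a convex set.

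**(d) Our contributions.**

(i) We show that the FRBS scheme of [22] converges under Assumption 1.1, and that a biased estimator needs a mean squared error only $\chi$ times smaller than an unbiased one (Theorem 3.1).

(ii) Our main result, Theorem 4.1, gives matching lower bounds for all randomized algorithms. For small $\epsilon$, the smaller entry in each row below is the optimal complexity up to an absolute constant.

| Setting | Unbiased estimator | Biased estimator |
|---|---|---|
| (F) | $n+n^{2/3}N_\epsilon$ | $n+\sqrt{\chi n}\,N_\epsilon$ |
| (E) | $(\sigma/\epsilon)^2N_\epsilon$ | $\chi(\sigma/\epsilon)N_\epsilon$ |

So the coefficient of $N_\epsilon$ in the unbiased rate can be improved exactly when $\chi\ll n^{1/3}$ in (F), or $\chi\ll\sigma/\epsilon$ in (E). On the class (S), no algorithm improves it.

(iii) We show that FRBS with SARAH can diverge on a seven-dimensional problem with a Minty solution. Every tuning with $\eta L\le1$ that avoids this costs $\Omega(n^{3/4}N_\epsilon)$ calls (Theorem 5.1 and Corollary 5.1).

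**Comparison.** To our knowledge, (ii) is the first lower bound of order $n^{2/3}\epsilon^{-2}$ against unrestricted randomized finite-sum algorithms. Its hard instances in (S) have an unbounded solution set. It therefore does not give a lower bound for the subclass of (M) in which $\mathcal X$ is a point. Result (iii) concerns exactly that subclass, but one particular method.

**(e) Related work.**

(i) *Nonmonotone inclusions.* FRBS is due to Malitsky and Tam [16], and the weak-Minty condition comes from [9]. Its $n^{2/3}$ upper bound was obtained in [21, 22]. In (E), an $\widetilde{\mathcal O}(\epsilon^{-4})$ bound is proved in [1], and a matching lower bound for stochastic weak-Minty root finding is announced in [23].

(ii) *Stochastic approximation beyond gradients.* Lyapunov conditions such as (P) go back to Polyak and Tsypkin [19]. For gradient-like fields, recursive estimators give $\sqrt n$ rates whose constants depend on the conditioning [10, 12]. We identify the optimal dependence.

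(iii) *Lower bounds.* The optimal factor is $\sqrt n$ for monotone finite sums [2, 13, 24] and for nonconvex minimization [11, 18]. We borrow gated chains with hidden directions from Carmon et al. [6]. The idea of adding noise only to the last active link comes from Arjevani et al. [4]. Peng et al. [18] obtain individually smooth hard instances by hiding information weakly in all components, and our Gaussian tables serve the same purpose.

**(f) Paper organization.** Section 2 gives the key estimate for FRBS, and Section 3 derives the upper bounds. Section 4 proves the lower bounds. Section 5 treats SARAH under the Minty condition. Three technical proofs are in the appendices.

**(g) Notation.** The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\mathbb E_k$ for the expectation conditional on everything drawn before iteration $k$. For a horizon $K$ and a random sequence $u=(u^k)$, we put
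$$[u]:=\Big(\frac1K\sum_{k=0}^{K-1}\mathbb E\|u^k\|^2\Big)^{1/2}.$$

## 2 The Inexact FRBS Framework with a Lyapunov Function

We first record that Assumption 1.1(d) covers the four cases above. The proof is in Appendix A.

**Proposition 2.1.** *Let $G$ be $L$-Lipschitz.*

- *Under (M), condition (1.1) holds with $V=\frac12\operatorname{dist}(\cdot,\mathcal X)^2$ and $\chi=\infty$.*
- *Condition (S) implies (M), and any $R\ge\operatorname{dist}(x^0,\mathcal X)$ is admissible.*
- *Under (O), condition (1.1) holds with $\chi=1$.*
- *Under (P), condition (1.1) holds with the same $\chi$, and any $R$ with $LR^2\ge f(x^0)-\inf f$ is admissible.*

**(a) The method.** We use the scheme of [22]. Put $x^{-2}=x^{-1}=x^0$. At iteration $k$, form an estimator $\widetilde S^k$ of $S^k:=2Gx^k-Gx^{k-1}$ and set
$$x^{k+1}\in J_{\eta T}(x^k-\eta\widetilde S^k),\qquad v^{k+1}:=\eta^{-1}(x^k-x^{k+1})-\widetilde S^k\in Tx^{k+1}. \tag{VrFRBS}$$
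The output $(\bar x,\bar v)$ is $(x^k,v^k)$ for a uniformly random $k\in\{0,\dots,K-1\}$.

**(b) Equivalent representation and key estimate.** Define
$$e^k:=\widetilde S^k-S^k,\quad w^k:=Gx^k+v^k,\quad s^k:=x^k-x^{k-1},\quad r^k:=\eta(Gx^{k-1}-Gx^k).$$
Then $\|r^k\|\le\|s^k\|/8$. The auxiliary sequence $y^k:=x^k+\eta(Gx^{k-1}+v^k)$ of [22] satisfies
$$y^k=x^k+\eta w^k+r^k,\qquad y^{k+1}=x^k+r^k-\eta e^k. \tag{2.1}$$
Comparing the two resulting expressions for $y^{k+1}$ gives
$$s^{k+1}=r^k-r^{k+1}-\eta w^{k+1}-\eta e^k. \tag{2.2}$$

Set $\bar\chi:=1$ if $\mathbb E_ke^k=0$ for all $k$. Otherwise set $\bar\chi:=\chi$, which is then assumed finite.

**Lemma 2.1.** *Suppose Assumption 1.1 holds and each $e^k$ is square integrable. Let*
$$\mathcal D_k:=V(x^k+\eta w^k)-V(x^k),\qquad D^2:=\frac4K\sum_{k<K}\mathbb E\mathcal D_k,\qquad \mathcal E:=\eta\sqrt{\bar\chi}\,[e].$$
*Then*
$$\eta[w]\le D,\qquad [s]\le\tfrac43(D+\mathcal E),\qquad D^2\le\frac{24R^2}{K}+800\,\mathcal E^2. \tag{2.3}$$

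*Proof.* We first check integrability. Since $\|\nabla V\|^2\le2V$, the function $\sqrt V$ is $2^{-1/2}$-Lipschitz. Hence (1.1) and (2.1) give
$$\eta\|w^{k+1}\|\le2\sqrt{V(y^{k+1})}+\sqrt2\,\|r^{k+1}\|.$$
Insert this in (2.2) and use $(1+\sqrt2)/8<1$. It follows that $x^{k+1}$ and $w^{k+1}$ are square integrable whenever $x^k$, $x^{k-1}$ and $e^k$ are.

The first bound in (2.3) follows from (1.1). Since $s^0=0$, identity (2.2) gives $[s]\le\frac14[s]+\eta[w]+\eta[e]$, which proves the second.

Integrating $\nabla V$ along two parallel segments gives
$$V(y^k)-V(x^k+r^k)\ge\mathcal D_k-\eta\|w^k\|\|r^k\|.$$
By smoothness and (2.1), we therefore have
$$V(y^{k+1})\le V(y^k)-\mathcal D_k+\tfrac\eta8\|w^k\|\|s^k\|-\eta\langle\nabla V(x^k+r^k),e^k\rangle+\tfrac{\eta^2}2\|e^k\|^2. \tag{2.4}$$
For an unbiased estimator, the inner product has mean zero. For a biased one, we use
$$\|\nabla V(x^k+r^k)\|\le2\sqrt{\chi\mathcal D_k}+\eta\|w^k\|+\tfrac18\|s^k\|.$$
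In both cases, averaging (2.4) and applying the Cauchy–Schwarz inequality yields
$$\tfrac14D^2\le\frac{R^2}K+\tfrac18D[s]+\big(2D+\tfrac18[s]\big)\mathcal E+\tfrac12\mathcal E^2 .$$
Substituting the bound on $[s]$ gives $\frac1{12}D^2\le R^2/K+\frac73D\mathcal E+\frac23\mathcal E^2$. The last bound in (2.3) follows from $\frac73D\mathcal E\le\frac1{24}D^2+\frac{98}3\mathcal E^2$. $\square$

## 3 Unbiased and Biased Variance-Reduced FRBS Methods

### 3.1 The estimators

We use three estimators from [22], which adapt [14, 15, 17]. Below, $G_{\mathcal B}$ is the average over a fresh i.i.d. mini-batch of size $b$, and $\mathbf p\in(0,1]$.

**(a) The large-batch estimator $\overline S^k$.** In (F), put $\overline S^k:=S^k$ and $\bar\sigma:=0$. In (E), average $2\mathbf G(x^k,\xi)-\mathbf G(x^{k-1},\xi)$ over $n$ fresh samples. This estimator is unbiased, with variance at most $\bar\sigma^2:=9\sigma^2/n$.

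**(b) The L-SVRG estimator in (F).** Let $\tilde x^0:=x^0$. For $k\ge1$, let $\tilde x^k:=x^{k-1}$ with probability $\mathbf p$, and $\tilde x^k:=\tilde x^{k-1}$ otherwise. Set
$$\widetilde S^k:=G\tilde x^k+2G_{\mathcal B}x^k-G_{\mathcal B}x^{k-1}-G_{\mathcal B}\tilde x^k.$$

**(c) The L-SARAH estimator.** At $k=0$, and afterwards with probability $\mathbf p$, restart with $\widetilde S^k:=\overline S^k$. Otherwise set
$$\widetilde S^k:=\widetilde S^{k-1}+2G_{\mathcal B}x^k-3G_{\mathcal B}x^{k-1}+G_{\mathcal B}x^{k-2}.$$

**Lemma 3.1.** *L-SVRG is unbiased and satisfies $[e]^2\le\frac{9L^2}{b\mathbf p^2}[s]^2$. L-SARAH satisfies $[e]^2\le\frac{9L^2}{b\mathbf p}[s]^2+\bar\sigma^2$.*

*Proof.* Unbiasedness of L-SVRG is immediate. With $u^k:=x^{k-1}-\tilde x^k$, Assumption 1.1(c) gives $[e]\le Lb^{-1/2}(2[s]+[u])$. We have $u^0=0$, and $u^{k+1}$ equals $u^k+s^k$ with probability $1-\mathbf p$ and $0$ otherwise. Hence $[u]\le(1-\mathbf p/2)([u]+[s])$. This gives $[u]\le(2/\mathbf p-1)[s]$ and the first bound.

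For L-SARAH, we have $\mathbb E\|e^0\|^2\le\bar\sigma^2$ and
$$\mathbb E\|e^k\|^2-\bar\sigma^2\le(1-\mathbf p)\big(\mathbb E\|e^{k-1}\|^2-\bar\sigma^2\big)+\frac{L^2}b\mathbb E\big(2\|s^k\|+\|s^{k-1}\|\big)^2 .$$
Unrolling and summing proves the second bound. $\square$

These estimates and the first step in the proof of Lemma 2.1 show by induction that every $e^k$ is square integrable.

### 3.2 Convergence analysis

**Theorem 3.1.** *In the setting of Lemma 2.1, suppose that $\bar\chi[e]^2\le\frac{L^2}{100}[s]^2+\delta^2$. Then*
$$\mathbb E\|G\bar x+\bar v\|^2\le\frac{3072\,L^2R^2}K+1602\,\delta^2 .$$

*Proof.* By (2.3),
$$\mathcal E^2\le\frac{[s]^2}{6400}+\eta^2\delta^2\le\frac{D^2+\mathcal E^2}{1800}+\eta^2\delta^2.$$
Hence $800\mathcal E^2\le\frac12D^2+801\eta^2\delta^2$, and so $D^2\le48R^2/K+1602\eta^2\delta^2$. Finally, $\mathbb E\|G\bar x+\bar v\|^2=[w]^2\le D^2/\eta^2$. $\square$

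### 3.3 Oracle complexity with concrete estimators

**Corollary 3.1.** *Under Assumption 1.1, (VrFRBS) finds an $\epsilon$-solution with $\mathcal O(N_\epsilon)$ resolvent evaluations and the following expected number of oracle calls.*

- *In (F), if $\epsilon\le LR$: $\ \mathcal O\big(n+\min\{\sqrt{\chi n},n^{2/3}\}N_\epsilon\big)$.*
- *In (E), if $\epsilon\le\min\{\sigma,L^2R^2/\sigma\}$: $\ \mathcal O\big(\min\{\chi\sigma/\epsilon,\sigma^2/\epsilon^2\}N_\epsilon\big)$.*

*Proof.* Take $K=\lceil6144N_\epsilon\rceil$. Both loopless estimators cost $\mathcal O(n+K(b+\mathbf pn))$.

In (F), use L-SVRG with $\mathbf p=n^{-1/3}$ and $b=\lceil900/\mathbf p^2\rceil$. If $\chi\le n^{1/3}$, use instead L-SARAH with $\mathbf p=\sqrt{\chi/n}$ and $b=\lceil900\chi/\mathbf p\rceil$.

In (E), use $\widetilde S^k=\overline S^k$ with $n=\lceil C\sigma^2/\epsilon^2\rceil$. If $\chi\le\sigma/\epsilon$, use instead L-SARAH with $n=\lceil C\chi\sigma^2/\epsilon^2\rceil$ and the same formulas for $\mathbf p$ and $b$. Its initial cost $\mathcal O(n)$ is absorbed because $N_\epsilon\ge\sigma/\epsilon$. $\square$

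## 4 Lower Bounds for All Randomized Algorithms

Throughout this section, $T=0$ and $x^0=0$. An algorithm chooses components, query points, its stopping time and its output as arbitrary measurable functions of a random seed and earlier answers.

The exponent $2/3$ arises as follows. Moving a distance $m$ at unit speed need only cost $m$ units of $V$. Over this distance, Lipschitz components can drift apart by $m$. Another $m$ units pay for a move of length $\sqrt m$ at speed $m^{-1/2}$. Finding the direction of that slow move under noise of size $m$ takes $m^3$ samples. With $m=n^{1/3}$, every $n^{1/3}$ units of $V$ thus require order $n$ calls.

### 4.1 Chains with two length scales

Fix reals $m$ and $g\ge1$ with $g^2\le m$, a positive integer $n\le m^2g^2$, and a positive multiple $J$ of $3$. Write
$$x=(x_0,x_1,\dots,x_{2J})\in\mathbb R\times(\mathbb R^d)^{2J},$$
and let $E_j$ embed $\mathbb R^d$ as block $j$. Define
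$$\lambda_j:=\begin{cases}m,&j\text{ odd},\\ m/g,&j\text{ even},\end{cases}\qquad z_j:=x_j/\lambda_j .$$
Note that $1\le\sqrt m\le\lambda_j\le m$.

Keys $\theta_1,\dots,\theta_{2J}\in\mathbb R^d$ are *admissible* if $1\le\|\theta_j\|\le2$ for all $j$. Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Put
$$t_j:=2\langle\theta_j,z_j\rangle-\|z_j\|,\qquad\gamma_j:=\Gamma(t_j),\qquad\gamma_0:=1 .$$
For admissible keys, $t_j$ is concave and $5$-Lipschitz in $z_j$. Moreover,
$$1\le\|2\theta_j-u\|\le5\quad\text{and}\quad\langle\theta_j,2\theta_j-u\rangle\ge1\qquad\text{whenever }\|u\|\le1. \tag{4.1}$$

**Definition 4.1.** A family of operators $G^\theta$ is a *chain* if, for each $1\le l\le J/3$, there is a measurable map $H_l$ with the following property. For admissible keys and every $x$ with $t_j\le0$ for all $j\ge2l$,
$$(G^\theta x)_0=1,\qquad G^\theta x=H_l(x;\theta_1,\dots,\theta_{2l-1})-\tfrac4g\,\gamma_{2l-1}E_{2l}\theta_{2l}. \tag{4.2}$$

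**Lemma 4.1.** *Let $G^\theta$ be a chain, and let $d\ge C(n+\log J)$. There is a distribution over finite sums $(G_1,\dots,G_n)$ with the following properties.*

- *(a) The mean is $G^\theta$ for some admissible keys. Each $G_i-G^\theta$ is $C$-Lipschitz and has norm at most $16m$ everywhere.*
- *(b) For every algorithm, the probability of stopping after fewer than $nJ/192$ calls at a point with $\|G^\theta x\|<1$ is at most $1/4$.*

*Proof.* **The components.** Draw independent vectors $a_{ij}\sim\mathcal N(0,\frac{2n}d\mathbb I_d)$, and set $\theta_j:=\frac1n\sum_ia_{ij}$. Call the $d\times n$ matrix $(a_{1j},\dots,a_{nj})$ *table $j$*. Let $\mathcal A$ be the event that every table has all its singular values in $[\sqrt n,2\sqrt n]$.

The singular values of a standard Gaussian $d\times n$ matrix lie within $\sqrt n+s$ of $\sqrt d$ with probability at least $1-2e^{-s^2/2}$ [7, Theorem II.13]. Taking $d\ge64n$ and $s=\sqrt d/8$ gives $\mathbb P(\mathcal A^c)\le4Je^{-d/128}$. On $\mathcal A$ the keys are admissible, $\|a_{ij}\|\le2\sqrt n$, and
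$$\Big\|\frac1n\sum_{i\in I}a_{ij}\Big\|\le\frac14\quad\text{whenever }|I|\le q:=\lfloor n/64\rfloor. \tag{4.3}$$

For $1\le l\le J$, put $\omega_l:=\big(\gamma_{2l-1}-\max_{l'>l}\gamma_{2l'-1}\big)_+$, where an empty maximum is $0$. Define
$$G_ix:=G^\theta x+\frac4g\sum_{l=1}^J\omega_l\,E_{2l}(\theta_{2l}-a_{i,2l}). \tag{4.4}$$
The required distribution is the law of (4.4) conditional on $\mathcal A$.

**Proof of (a).** The added terms average to zero, and $\frac4g\|\theta_{2l}-a_{i,2l}\|\le16\sqrt n/g\le16m$. The $\omega_l$ are successive differences of the maxima $\max_{l'\ge l}\gamma_{2l'-1}$, so $\sum_l\omega_l\le1$. This proves the norm bound.

The map $(\gamma_{2l-1})_l\mapsto(\omega_l)_l$ is continuous and piecewise linear. On each piece it takes successive differences along a subsequence, so it is $2$-Lipschitz. The vector $(\gamma_{2l-1})_l$ involves only odd blocks, so it is $C/m$-Lipschitz in $x$. Multiplying by $16m$ proves the Lipschitz bound.

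**Proof of (b).** Fix the seed and treat the output as one more query. Divide the first $N:=(q+1)J/3\ge nJ/192$ queries into $J/3$ phases of $q+1$ queries each.

Suppose that $t_j\le0$ for all $j\ge2l$. Then $\omega_l=\gamma_{2l-1}$, the later weights vanish, and the earlier weights depend only on $\gamma_1,\gamma_3,\dots,\gamma_{2l-1}$. By (4.2), the key $\theta_{2l}$ cancels in (4.4):
$$G_ix=H_l(x;\theta_1,\dots,\theta_{2l-1})+\frac4g\sum_{l'<l}\omega_{l'}E_{2l'}(\theta_{2l'}-a_{i,2l'})-\frac4g\gamma_{2l-1}E_{2l}a_{i,2l}. \tag{4.5}$$
Consider a surrogate run, with unconditioned tables, in which every query of phase $l$ is answered by (4.5). Here the weights are computed from $\gamma_1,\dots,\gamma_{2l-1}$ only, and $H_l$ is extended measurably to all keys.

Just before a query of phase $l$, reveal all tables $j<2l$ and those columns of table $2l$ that have been used. There are at most $q$ such columns. This information determines the query, and the unrevealed columns are still independent with their original Gaussian law.

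Fix $j\ge2l$ with $z_j\ne0$. The unrevealed columns contribute to $\langle\theta_j,z_j\rangle/\|z_j\|$ a centered Gaussian variable of variance at most $2/d$. It exceeds $1/4$ with probability at most $e^{-d/64}$. On $\mathcal A$, the revealed columns contribute at most $1/4$ by (4.3).

Thus, on $\mathcal A$ and outside an event of probability at most $2JNe^{-d/64}$, every surrogate query of phase $l$ has $t_j\le0$ for all $j\ge2l$. By induction, the true run then coincides with the surrogate run, and all its first $N$ queries have $(G^\theta x)_0=1$. For the stated $d$, the exceptional event has conditional probability at most $1/4$. $\square$

### 4.2 Two hard operators

**Lemma 4.2.** *If $g^2=m$, there is a $C$-Lipschitz chain whose zero set $\mathcal X$ is convex and satisfies*
$$\operatorname{dist}(0,\mathcal X)^2\le25mJ,\qquad\|G^\theta x\|^2\le813\,\langle G^\theta x,x-\Pi_{\mathcal X}x\rangle\quad\forall x .$$

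*Proof.* Define
$$\tau:=\sum_{j=1}^{2J}\min\{t_j,5\},\qquad\Theta:=\min\{1,(5-\tau/J)_+\},\qquad\alpha_j:=\gamma_{j-1}\big(1-\Gamma(t_j-1)\big),$$
and set
$$(G^\theta x)_0:=\Theta,\qquad(G^\theta x)_j:=-\frac{4\lambda_j}m\,\Theta\,\alpha_j\theta_j .$$

**Lipschitz continuity and the chain property.** The function $\tau$ is concave and $5\sqrt{2J/m}$-Lipschitz, so $\Theta$ is $C/\sqrt J$-Lipschitz. The vector that $\Theta$ multiplies is $C$-Lipschitz and has norm at most $C\sqrt J$. Hence $G^\theta$ is $C$-Lipschitz.

Suppose that $l\le J/3$ and $t_j\le0$ for $j\ge2l$. Then $\tau\le4J$, so $\Theta=1$. Also $\alpha_{2l}=\gamma_{2l-1}$ and $\alpha_j=0$ for $j>2l$. This proves (4.2).

**The zero set.** We have $\mathcal X=\{\tau\ge5J\}$, which is closed and convex. It contains the point with $z_j=5\theta_j/\|\theta_j\|$ for even $j\ge2$ and all other blocks zero. The squared norm of this point is $25mJ$.

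**Star-cocoercivity.** Let $x\notin\mathcal X$ and $\bar x:=\Pi_{\mathcal X}x$. Since $\sup\tau=10J$, Slater's condition holds. Thus $\bar x-x=\mu\nu$ for some $\mu>0$ and some supergradient $\nu$ of $\tau$ at $\bar x$. Its blocks are $\nu_0=0$ and
$$\nu_j=\frac{\beta_j}{\lambda_j}(2\theta_j-u_j),\qquad\|u_j\|\le1,\quad\beta_j\in[0,1],$$
where $\beta_j=1$ if $t_j(\bar x)<5$. Below, $\Theta$ and $\alpha_j$ are evaluated at $x$. We claim that
$$\mu\beta_j\ge m\Theta/50\quad\text{whenever }\alpha_j>0. \tag{4.6}$$

The Lipschitz bound on $\tau$ gives $J\Theta\le\tau(\bar x)-\tau(x)\le50J\mu/m$. This proves (4.6) if $t_j(\bar x)<5$. Otherwise $t_j(\bar x)\ge5$, while $\alpha_j>0$ forces $t_j(x)<4$. Then
$$1\le5\|\bar x_j-x_j\|/\lambda_j\le25\mu\beta_j/m,$$
which again proves (4.6).

By (4.1) and (4.6),
$$\langle G^\theta x,x-\bar x\rangle=\frac{4\Theta}m\sum_j\alpha_j\mu\beta_j\langle\theta_j,2\theta_j-u_j\rangle\ge\frac2{25}\Theta^2\sum_j\alpha_j .$$
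Since $\tau(x)<5J$, some $t_j(x)$ is smaller than $3$, and the first such index has $\alpha_j=1$. Therefore
$$\|G^\theta x\|^2\le\Theta^2\Big(1+64\sum_j\alpha_j\Big)\le65\,\Theta^2\sum_j\alpha_j.$$
Combining the last two displays completes the proof. $\square$

The second operator handles finite $\chi$. Its construction is in Appendix B.

**Lemma 4.3.** *There are a $C$-Lipschitz chain $G^\theta$, which has a zero, and a $C$-smooth function $f$ such that*
$$f(0)-\inf f\le CmJ,\qquad\langle\nabla f(x),G^\theta x\rangle\ge\max\Big\{\|G^\theta x\|^2,\ \frac{\|\nabla f(x)\|^2}{Cg^2}\Big\}\quad\forall x .$$

### 4.3 The optimal oracle complexity

We can now prove the main result.

**Theorem 4.1.** *There are absolute constants $c,C_0>0$ for which the following holds. Consider either of these classes, with every $G_i$ or $\mathbf G(\cdot,\xi)$ individually $L$-Lipschitz.*

- *(a) Problems satisfying (S) with $\operatorname{dist}(0,\operatorname{zer}G)\le R$. In this case put $\chi:=\infty$.*
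- *(b) Problems satisfying (P), for a given $\chi\ge C_0$, with $f(0)-\inf f\le LR^2$.*

*Every randomized algorithm that returns an $\epsilon$-solution on the whole class has complexity at least*
$$c\Big(n+\min\{\sqrt{\chi n},\,n^{2/3}\}\frac{L^2R^2}{\epsilon^2}\Big)\qquad\text{in (F), if }\epsilon\le LR/2,$$
$$c\,\min\Big\{\frac{\chi\sigma}\epsilon,\frac{\sigma^2}{\epsilon^2}\Big\}\frac{L^2R^2}{\epsilon^2}\qquad\text{in (E), if }\epsilon\le c\min\{\sigma,L^2R^2/\sigma\}.$$
*The second bound holds even if $\|\mathbf G(x,\xi)-Gx\|\le\sigma$ for all $x$ and $\xi$.*

*Proof.* **Scaling.** Apply Lemma 4.1 to the chain of Lemma 4.2 in case (a), and to that of Lemma 4.3 in case (b). Denote the components by $\widehat G_i$ and the function of Lemma 4.3 by $\hat f$. Choose $C_0$ to dominate all the constants in those lemmas and the Lipschitz constants of the $\widehat G_i$. With $\ell:=2C_0\epsilon/L$, put
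$$G_ix:=2\epsilon\,\widehat G_i(x/\ell),\qquad f(x):=2\epsilon\ell\,\hat f(x/\ell).$$
Each $G_i$ is $L$-Lipschitz, and $\|G_ix-Gx\|\le32m\epsilon$. The instance belongs to the required class provided that
$$25mJ\ell^2\le R^2,\qquad C_0g^2\le\chi,\qquad\text{and }g^2=m\text{ in case (a)}. \tag{4.7}$$

Let $J$ be the largest multiple of $3$ allowed by (4.7), and suppose that $J\ge3$. Then $J\ge cN_\epsilon/m$. Assume that an algorithm returns an $\epsilon$-solution with at most $nJ/768$ expected calls on every instance. By two applications of Markov's inequality, with probability at least $1/2$ it makes fewer than $nJ/192$ calls and attains $\|G\bar x\|<2\epsilon$. This contradicts Lemma 4.1(b). Hence the complexity is at least
$$c\,(n/m)\,N_\epsilon. \tag{4.8}$$

**Setting (F).** Take $g^2:=\min\{\chi/C_0,n^{1/3}\}$ and $m:=\sqrt n/g$. Then $1\le g^2\le m$, with $g^2=m$ in case (a). Since $n/m=g\sqrt n$, the bound (4.8) gives the second term of the claim. If $J=0$, then $N_\epsilon\le Cm$, and that term is at most $Cn$. It remains to prove the bound $cn$.

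In dimension one, choose a uniform index $I$ and a uniform sign $\varsigma$. Put $G_ix:=L(x-\varsigma nR\,\mathbf 1_{\{i=I\}})$. The mean $L(x-\varsigma R)$ belongs to both classes. An algorithm with at most $n/16$ expected calls stops without querying $I$ with probability at least $1/2$. On that event its output is independent of $\varsigma$. Hence $\mathbb E\|G\bar x\|^2\ge L^2R^2/2>\epsilon^2$.

**Setting (E).** Take
$$m:=\frac{\sigma}{32\epsilon},\qquad g^2:=\min\{\chi/C_0,m\},\qquad n:=\lfloor m^2g^2\rfloor,$$
and let $\xi$ be a uniform component index. The noise is bounded by $\sigma$, and an algorithm for (E) is a special case of one for (F). The restriction on $\epsilon$ ensures $m\ge1$ and $J\ge3$. Since $n/m\ge mg^2/2$, the claim follows from (4.8). $\square$

By Proposition 2.1, both classes satisfy Assumption 1.1, so Corollary 3.1 is optimal. For $1\le\chi<C_0$, its bounds have the same order as in nonconvex minimization, and the lower bounds of [4, 18] already apply.

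**Remark 4.1.** A bound $\mathcal O(\epsilon^{-10/3})$ is stated in [22, Section 3.3] for L-SVRG with a sampled snapshot value. The proof of unbiasedness there draws that large batch afresh at every iteration, while the cost calculation charges for it only with probability $\mathbf p$. No estimator can combine unbiasedness with those variance bounds at that cost. By Theorem 3.1, it would solve (S) with $\mathcal O(\epsilon^{-10/3})$ calls, contradicting Theorem 4.1.

## 5 Tightness of the $n^{3/4}$ Bound for FRBS with SARAH

We now work under the assumptions of [22], with $T=0$ and one fixed Minty solution. In this section the stepsize $\eta$ is a free parameter. The analysis in [22] requires $b\mathbf p^3\ge C$ for L-SARAH, and this condition produces the exponent $3/4$. We show that the cube is necessary.

### 5.1 A seven-dimensional instance

Let $0<\eta\le1$. For $\vartheta\in[-\pi,\pi]$, define
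$$\varphi(\vartheta):=(2-e^{-\mathrm i\vartheta})^{-1},\qquad\mu(\vartheta):=\varphi(\vartheta)(e^{\mathrm i\vartheta}-1)/\eta.$$
Direct calculation gives
$$\tfrac13\le|\varphi|\le1,\qquad|\mu|\le|\vartheta|/\eta,\qquad\operatorname{Re}\mu=\tfrac\eta2(2\cos\vartheta-1)|\mu|^2. \tag{5.1}$$

Identify $\mathbb R^7$ with $\mathbb C^3\times\mathbb R$, with the real inner product, and write $x=(u,r)$. For $\delta\in(0,1/6]$, let
$$Au:=\big(-\mu(\eta)u_1,\ \delta u_2,\ \delta u_3-u_2\big),\qquad Gx:=\frac{(rAu,\ -\langle Au,u\rangle)}{\max\{|r|,\|u\|\}},\qquad G0:=0 .$$
For $n\ge2$, choose $\varsigma_1,\dots,\varsigma_n\in\{0,\pm1\}$ with sum zero and at most one zero entry. Set
$$G_ix:=Gx+\varsigma_i\,(0,u_1,u_1,0). \tag{5.2}$$
Since $\langle Gx,x\rangle=0$, the origin is a Minty solution. Each $G_i$ is $C$-Lipschitz, because $G$ is a quadratic map with bounded coefficients divided by a fixed norm.

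Start from $u^0=(1,0,0)$. While the iterates stay in the cone $\{r\ge\|u\|\}$, the method obeys
$$u^{k+1}=u^k-\eta A(2u^k-u^{k-1})-\eta(0,\mathsf e_k,\mathsf e_k). \tag{5.3}$$
Here $\mathsf e_k=0$ at a restart. Otherwise
$$\mathsf e_k=\mathsf e_{k-1}+\bar\varsigma_k(2u_1^k-3u_1^{k-1}+u_1^{k-2}),$$
where $\bar\varsigma_k$ is the mini-batch mean of the $\varsigma_i$.

The first coordinate keeps rotating and generates the error. The other two amplify its persistent part. The next lemma, proved in Appendix C, describes (5.3) run for all time. Put $q_k:=\langle Au^k,u^k\rangle$.

**Lemma 5.1.** *If $b\mathbf p^3\le c\eta^3$, then $\delta$ can be chosen so that, almost surely,*
$$\lim_k|u_1^k|>0,\qquad\|u^k\|=\mathcal O(k^{1/8}),\qquad\lim_k\frac1k\sum_{j<k}q_j>0 .$$

### 5.2 Divergence and oracle complexity

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $0<\eta L\le1$, and $b\mathbf p^3\le c(\eta L)^3$. Then there is a finite sum on $\mathbb R^7$ with $L$-Lipschitz components and a Minty solution such that, from a suitable starting point, (VrFRBS) with L-SARAH satisfies*
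$$\mathbb P\Big(\|x^k\|\to\infty\ \text{ and }\ \liminf_k\|Gx^k\|>0\Big)\ge\frac12 .$$

*Proof.* Scaling the operators is equivalent to scaling the stepsize. It therefore suffices to treat (5.2) under the hypothesis of Lemma 5.1.

Fix a sample path of (5.3) with the properties in that lemma. There are path-dependent constants $\beta,M>0$ such that, for all $k$,
$$2\eta\sum_{j<k}q_j\ge2\beta k-M,\qquad\|u^k\|^2+|q_k|\le M(k+1)^{1/4}.$$
We prove by induction that, if the last coordinate $r_0$ of $x^0$ is large enough in terms of $\beta$ and $M$, then
$$r_k\ge\tfrac12\sqrt{r_0^2+\beta k}\qquad\forall k. \tag{5.4}$$
For large $r_0$, the right-hand side exceeds $\|u^k\|$. So (5.4) keeps the iterates in the cone.

Assume (5.4) up to index $k$. Put $\alpha_j:=\eta q_j/r_j$ for $j\le k$, and $\alpha_{-1}:=\alpha_0$. For large $r_0$ we have $|\alpha_j|\le1$ and $\sum_{j=-1}^k\alpha_j^2\le M'\sqrt{k+1}$, where $M'$ depends only on $\beta$ and $M$.

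The update is $r_{j+1}=r_j+2\alpha_j-\alpha_{j-1}$. Hence $\varrho_j:=r_j-\alpha_{j-1}$ satisfies $\varrho_{j+1}=\varrho_j+\alpha_j$, and
$$\varrho_{j+1}^2=\varrho_j^2+2\eta q_j-2\alpha_j\alpha_{j-1}+\alpha_j^2\ge\varrho_j^2+2\eta q_j-\alpha_{j-1}^2 .$$
Summing gives
$$\varrho_{k+1}^2\ge(r_0-1)^2+2\beta(k+1)-M-M'\sqrt{k+1}\ge\tfrac12\big(r_0^2+\beta(k+1)\big)$$
for $r_0$ large, uniformly in $k$. Since $\varrho_{k+1}\ge r_k-2>0$ and $r_{k+1}\ge\varrho_{k+1}-1$, the bound (5.4) follows at $k+1$.

The process (5.3) does not depend on $r_0$, and the threshold for $r_0$ is almost surely finite. Some deterministic $r_0$ therefore exceeds it with probability at least $1/2$. On that event $r_k\to\infty$, and $\|Gx^k\|\ge|\mu(\eta)||u_1^k|$, which has a positive limit. $\square$

**Corollary 5.1.** *Let $n\ge2$, and let $\eta\le1/L$, $b$ and $\mathbf p$ depend only on $n$ and $L$. Suppose that (VrFRBS) with L-SARAH achieves $\mathbb E\|G\bar x\|^2\to0$ as $K\to\infty$ on every finite sum with $L$-Lipschitz components and a Minty solution. Then, for initial distance $R$ and $\epsilon\le cLR$, its complexity is at least $c\,n^{3/4}L^2R^2/\epsilon^2$.*

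*Proof.* Theorem 5.1 gives $b\mathbf p^3\ge c(\eta L)^3$. An iteration costs at least $\mathbf pn+(1-\mathbf p)b$ calls on average. For $\mathbf p\le1/2$ this is at least
$$c(\mathbf pn)^{3/4}b^{1/4}\ge c(n\eta L)^{3/4},$$
and the final bound is immediate for $\mathbf p>1/2$.

Now take $G_ix=(4\epsilon/R)\,\mathrm ix$ on $\mathbb C$, with $x^0=R$. The estimator is then exact. Put $h:=4\eta\epsilon/R$. The characteristic roots of the iteration are
$$\zeta_\pm=\tfrac12\big(1\pm\sqrt{1-4h^2}\big)-\mathrm ih,\qquad |\zeta_+|^2\ge1-2h^2,$$
and $x^k=R\zeta_+^k+\mathcal O(h^2R)$. For small $h$, we get $|x^k|\ge R/2$, and so $\|Gx^k\|\ge2\epsilon$, whenever $k\le1/(8h^2)$. The total cost is therefore at least $c\,n^{3/4}(\eta L)^{-5/4}L^2R^2/\epsilon^2$. $\square$

Together with the upper bounds of [22], this shows that L-SARAH is slower than L-SVRG within (VrFRBS) by a factor of at least order $n^{1/12}$ in the worst case.

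## Appendix A: The Proof of Proposition 2.1

**Case (M).** The gradient $\nabla V=\mathbb I-\Pi_{\mathcal X}$ is $1$-Lipschitz. With $x^\star:=\Pi_{\mathcal X}(x+\eta w)$ and $\rho\le\eta/4$,
$$V(x+\eta w)=\tfrac12\|x-x^\star\|^2+\eta\langle w,x-x^\star\rangle+\tfrac{\eta^2}2\|w\|^2\ge V(x)+\tfrac{\eta^2}4\|w\|^2 .$$

**Case (S).** The projection is nonexpansive, so
$$\langle Gx,x-\Pi_{\mathcal X}(x+\eta Gx)\rangle\ge(1/L-\eta)\|Gx\|^2\ge0.$$
Since $\|Gx^0\|\le L\operatorname{dist}(x^0,\mathcal X)$, we also have $V(x^0+\eta w^0)\le\frac{81}{128}\operatorname{dist}(x^0,\mathcal X)^2$.

**Case (O).** Following [8], we use the Moreau envelope. With $\phi:=f+g-\inf(f+g)$, let
$$V(y):=\min_x\{\eta\phi(x)+\tfrac12\|x-y\|^2\}.$$
Since $\eta\phi$ is $\frac18$-weakly convex, $V+\frac1{14}\|\cdot\|^2$ is convex and $V-\frac12\|\cdot\|^2$ is concave. Thus $\nabla V$ is $1$-Lipschitz. At $y=x+\eta w$ the minimizer is $x$. Hence $\nabla V(y)=\eta w$ and
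$$V(y)=\eta\phi(x)+\tfrac{\eta^2}2\|w\|^2\ge V(x)+\tfrac{\eta^2}2\|w\|^2.$$

**Case (P).** Take $V:=\eta(f-\inf f)$, and note that $\|Gx\|\le\|\nabla f(x)\|$. Smoothness gives
$$V(x+\eta Gx)-V(x)\ge\tfrac{15}{16}\eta^2\langle\nabla f(x),Gx\rangle,\qquad\|\nabla V(x+\eta Gx)\|\le\tfrac98\eta\|\nabla f(x)\|.$$
These imply (1.1). Finally, $\|\nabla f\|^2\le2L(f-\inf f)$ gives $V(x^0+\eta w^0)\le\frac{81}{64}\eta(f(x^0)-\inf f)\le R^2$. $\square$

## Appendix B: The Proof of Lemma 4.3

**The operator.** Put $\nu_j:=2\theta_j-z_j/\|z_j\|$, with $0/0:=0$, and
$$F_j:=z_j-4\Gamma(t_j+1)\nu_j-4\gamma_{j-1}\theta_j .$$
Define
$$(G^\theta x)_0:=1-\gamma_{2J},\qquad(G^\theta x)_j:=(\lambda_j/m)F_j.$$
The factor $\Gamma(t_j+1)$ vanishes unless $t_j>1$, which implies $\|z_j\|>1/3$. In that region $\nu_j$ has a bounded derivative. Hence $F$ is $C$-Lipschitz in $z$, and $G^\theta$ is $C$-Lipschitz in $x$.

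If $t_j\le0$ for $j\ge2l$, then $F_{2l}=z_{2l}-4\gamma_{2l-1}\theta_{2l}$ and $F_j=z_j$ for $j>2l$. This proves (4.2).

Since $\langle z_j,\nu_j\rangle=t_j$, the bounds (4.1) give $-\langle F_j,\nu_j\rangle\ge-t_j+4\Gamma(t_j+1)+4\gamma_{j-1}$. Consequently,
$$-\langle F_j,\nu_j\rangle\ge1\ \text{ and }\ \|F_j\|\ge\tfrac15\qquad\text{if }t_j\in[2,3],\text{ or if }t_j\le3\text{ and }\gamma_{j-1}=1. \tag{B.1}$$
If $\gamma_{2J}<1$, then (B.1) applies to the first $j$ with $t_j<3$. Thus $\|G^\theta x\|^2\le26\|F\|^2$ everywhere.

**The potential.** Fix a smooth, bounded, nonnegative function $\psi$ with $0\le\psi'\le1$, with $\psi'=1$ on $[-88,88]$, and with $\psi''$ bounded. Write $\psi_j$ and $\psi'_j$ for the values at $\langle\theta_j,z_j\rangle$, and put $\psi_{2J+1}:=0$. Define
$$h(z):=\sum_{j=1}^{2J}\Big[\tfrac12\|z_j\|^2-4\int_0^{t_j}\Gamma(s+1)\,ds-4\gamma_{j-1}\psi_j\Big].$$
Each summand is at least $\frac12\|z_j\|^2-12\|z_j\|-C$, and $h(0)\le0$. So $h$ attains its minimum, and $h(0)-\min h\le CJ$. Its gradient is
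$$\nabla_jh=F_j+4\gamma_{j-1}(1-\psi'_j)\theta_j-4\psi_{j+1}\Gamma'(t_j)\nu_j. \tag{B.2}$$
Each block is a $C$-Lipschitz function of three neighboring blocks, so $\nabla h$ is $C$-Lipschitz.

The second term in (B.2) has norm at most $8$. It is nonzero only if $\|z_j\|>44$, and then $\|F_j\|\ge16$. The third term is bounded and is nonzero only if $t_j\in[2,3]$. By (B.1), its inner product with $F_j$ is then nonnegative, and $\|F_j\|\ge1/5$. Therefore
$$\langle\nabla_jh,F_j\rangle\ge\tfrac12\|F_j\|^2,\qquad\|\nabla_jh\|\le C\|F_j\|.$$

Set $f(x):=52m\,h(z)$. The length scales cancel in the inner product:
$$\langle\nabla f(x),G^\theta x\rangle=52\langle\nabla h,F\rangle\ge26\|F\|^2\ge\|G^\theta x\|^2 .$$
In particular, every minimizer of $f$ is a zero of $G^\theta$. Since $m/\lambda_j\le g$, we have $\|\nabla f\|^2\le Cg^2\|F\|^2$. Finally, $\nabla f$ has Lipschitz constant at most $Cm/\min_j\lambda_j^2\le C$. $\square$

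## Appendix C: The Proof of Lemma 5.1

Take $\delta:=C_1\mathbf p/\eta$, where the absolute constant $C_1$ is chosen in Step 3. Since $b\ge1$, a small enough $c$ ensures $\delta\le1/6$ and $\mathbf p\le1/2$.

**Step 1: the first coordinate.** Its recursion is deterministic. By the definition of $\mu$, one characteristic root is $\zeta:=e^{\mathrm i\eta}$. The other has modulus $\eta|\mu(\eta)|\le|\zeta-1|<1$. Hence $u_1^k-a\zeta^k\to0$ for some $a$, and $a\ne0$ because $u_1^{-1}=u_1^0=1$. By (5.1), the contribution of this coordinate to $q_k$ has a limit of at least $-\eta|a|^2/2$.

**Step 2: the error.** We have $\mathbb E\bar\varsigma_k=0$ and $\mathbb E\bar\varsigma_k^2\ge2/(3b)$. The recursion for $\mathsf e_k$ gives
$$\mathbb E|\mathsf e_k|^2\to\Sigma:=\frac{1-\mathbf p}{\mathbf p}\,\mathbb E[\bar\varsigma_1^2]\,|a|^2|2\zeta-1|^2|\zeta-1|^2\ge\frac{c\eta^2|a|^2}{b\mathbf p},$$
and $\mathbb E[\mathsf e_{k+l}\overline{\mathsf e_k}]=(1-\mathbf p)^l\,\mathbb E|\mathsf e_k|^2$.

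The limiting covariances thus have spectral measure $\Sigma P$, where $P$ is the probability measure on $[-\pi,\pi]$ with density
$$\frac1{2\pi}\,\frac{1-(1-\mathbf p)^2}{|1-(1-\mathbf p)e^{\mathrm i\vartheta}|^2}\le\frac{C\mathbf p}{\vartheta^2}.$$
In particular, $P(|\vartheta|>\eta\delta/10)\le C/C_1$.

**Step 3: the other two coordinates.** Both roots of $z^2-(1-2\eta\delta)z-\eta\delta$ lie in $(-1,1)$. So $(u_2^k,u_3^k)$ is a linear filter of $(\mathsf e_j)_{j<k}$ with geometrically decaying coefficients. Let $A'$ be the lower $2\times2$ block of $A$. The frequency response $H$ solves $(\mu+A')H=-\varphi\,(1,1)$. With $\Lambda:=\mu+\delta$, this gives
$$H=-\varphi\,\big(\Lambda^{-1},\ \Lambda^{-1}+\Lambda^{-2}\big).$$
The contribution of these coordinates to $\mathbb Eq_k$ converges to $\Sigma\int Q\,dP$, where
$$Q:=\operatorname{Re}(H^*A'H)=|\varphi|^2\operatorname{Re}\big(2\Lambda^{-1}+\Lambda^{-2}\big)-(\operatorname{Re}\mu)\|H\|^2 .$$

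We have $|\Lambda|\ge\max\{\delta,|\mu|/2\}$. This is clear if $\operatorname{Re}\mu\ge0$. Otherwise $\cos\vartheta<1/2$ by (5.1), so $|\mu|\ge1/3\ge2\delta$, and it follows again. Using $\operatorname{Re}\mu\le|\mu|^2/2$ and $\|H\|^2\le|\varphi|^2(3|\Lambda|^{-2}+2|\Lambda|^{-4})$, we obtain
$$\delta^2Q\ge|\varphi|^2\Big[\operatorname{Re}\Big(\frac{2\delta^2}\Lambda+\frac{\delta^2}{\Lambda^2}\Big)-\frac{2|\mu|^2}{|\Lambda|^2}\Big].$$
The bracket is always at least $-10$. For $|\vartheta|\le\eta\delta/10$ we have $|\mu|\le\delta/10$, and the bracket is at least $1/2$. Since $|\varphi|^2\in[1/9,1]$, a large absolute $C_1$ gives $\int Q\,dP\ge1/(36\delta^2)$.

Combining the three steps yields, for an absolute constant $c'>0$,
$$\lim_k\mathbb Eq_k\ge|a|^2\Big(\frac{c'\eta^4}{b\mathbf p^3}-\frac\eta2\Big).$$
This is positive when the constant $c$ in the hypothesis is small enough.

**Step 4: almost-sure statements.** In this step, constants may depend on the parameters. The quantity $|\mathsf e_k|$ is at most a constant times the time since the last restart. Hence $u^k$ has moments of every order bounded uniformly in $k$. The Borel–Cantelli lemma gives $\|u^k\|=\mathcal O(k^{1/8})$.

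Truncate the filter and the time since the last restart at $l/2$ steps. This approximates $q_k$ by a function of the last $l$ draws, with an $L^2$ error that decays geometrically in $l$. The covariances of $(q_k)$ therefore decay geometrically, and $\operatorname{Var}\big(\sum_{j<k}q_j\big)=\mathcal O(k)$.

By Chebyshev's inequality and Borel–Cantelli, $k^{-1}\sum_{j<k}(q_j-\mathbb Eq_j)\to0$ almost surely along perfect squares. Between consecutive squares the sum changes by $\mathcal O(k^{3/4})$, so the convergence holds along all $k$. $\square$
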